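# Graphon estimation for every edge summary at once: sharp plug-in rates for decorated graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decorated graphon gives each pair of nodes a distribution of edge attributes. Any one bounded summary of a block-constant or Hölder decorated graphon can be estimated at the rate known for binary graphs. We determine when a single estimate of the distributions achieves this for every summary. Consider block models with $n$ nodes, $L\ge2$ edge labels and $5\le k\le n$ blocks, and let $\rho=k^2/n^2+\log(k)/n$. The minimax mean squared error of the worst plug-in summary is of order $\min\{1,\rho+\rho^{1/3}(L/n^2)^{2/3}\}$. For finitely decorated $\alpha$-Hölder graphons, $\alpha\le1$, the binary rate is attainable if and only if $L=O(n^{2/(\alpha+1)}+n\log n)$. For edge-weight densities that are $\alpha$-Hölder in the latent variables (in $L^2$ norm) and $\eta$-Hölder in the weight, $\alpha,\eta\le1$, we find the exact rate. It equals the binary rate if and only if $\eta\ge\alpha/2$. These penalties disappear if the latent variables are observed. The optimal estimator is a network histogram selected by an exponential-time family of tests. Least squares, by contrast, can be inconsistent for this risk with two blocks and $L=n$.

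**Keywords:** Decorated graph, graphon, minimax lower bound, plug-in property, distribution testing, multiplex network, weighted network.

## 1 Introduction

Decorated graphons [14] model networks whose edges carry types, weights or several layers of interaction. Dufour and Olhede [9] extended the network histogram [15] to this setting, with the aim of estimating the whole distribution of each edge. A fitted distribution is useful because it answers questions posed after the fit. One user may want the probability that a weight exceeds a threshold, another the probability of some pattern of layers, and a third an expected cost. Each integrates a bounded function against the same estimate.

Any one of these questions is an ordinary graphon problem, whose rate is known [12, 13] and does not involve the decoration space. If the latent variables were observed, local averaging would answer all of them at that rate. It is therefore natural to expect the same of a good decorated graphon estimator. In the bounds of [9], indeed, the cost of clustering the nodes does not depend on the decorations. We show that this expectation holds up to a sharp threshold on the richness of the decorations, and fails for every estimator beyond it.

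Several earlier results bear on the question. With $L<n$ labels, the bound of [9] for the squared $\ell_2$ error of the probability vectors has a factor $L$ in its nonparametric term. The Hilbert space bounds in [10] remove this factor. Passing from the $\ell_2$ error to a bounded summary brings it back, so these results give $L$ times the binary rate for our problem. Donier-Meroz et al. [8] treat one summary, the mean. Community recovery with general edge labels is studied in [1, 19], and spectral inference of label distributions in [18]. Our criterion is adapted from the plug-in property of Bickel and Ritov [4]. In their setting, the obstruction comes from also requiring an optimal density estimate. We make no such requirement, and our obstruction comes from the latent variables.

### 1.1 Summary of contributions

To our knowledge, these are the first lower bounds that separate estimation of a decorated graphon from estimation of each of its summaries.

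- **Block and shape models.** We find the minimax plug-in rate, up to absolute constants, for all $L\ge2$, all $5\le k\le n$ and any number $s\ge3$ of shapes (Theorem 3.1).
- **A sharp threshold for smooth graphons.** In the finitely decorated Hölder class of [9], we determine the order of $L$ up to which the binary rate holds for every summary (Theorem 3.2). Beyond that threshold our upper and lower bounds do not match.
- **A limit of least squares.** With two blocks, its worst-case plug-in risk is at least of order $\min\{1,L/n\}$. The rate $1/n$ is attainable for all $L\le n$ (Proposition 3.3).
- **Compact decorations.** We obtain exact rates for Hölder densities under an $L^2$ smoothness condition (Theorem 4.1). We also obtain them for Lipschitz summaries of block models on $[0,1]^d$ with $k\ge5$ (Theorem 4.2).

The proofs draw on distribution testing. The terms $L^{2/3}H^{1/3}$ and $\sqrt{LH}$ that appear below also govern closeness testing at error probability $e^{-H}$, as shown by Diakonikolas et al. [6]. Our priors use random sign perturbations [16], masking by frequent labels [3, 7], and the row codes of Gao et al. [12]. Bounding a posterior mean through a second moment follows Banks et al. [2], and estimation through families of tests follows Le Cam and Birgé [5]. Two further ingredients are needed here. One is a lower bound that uses linearity in the summary and so applies even when each summary is easy to estimate. The other is a test that needs only one observation from each of many different distributions.

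Section 2 defines the risk. Sections 3 and 4 treat finite and compact decorations, and Section 5 lists what remains open. All proofs are in the Appendices.

## 2 Background: Decorated Graphons and Their Summaries

Let $\mathcal K$ be the decoration space and $\mathcal E$ the set of $N=\binom n2$ unordered pairs of nodes. Diagonal entries are omitted throughout. We observe independent decorations $A_e\sim\theta_e$, $e\in\mathcal E$.

In a *graphon model*, this holds conditionally on independent unobserved $\xi_i\sim U[0,1]$, with $\theta_{ij}=W(\xi_i,\xi_j)$ for a symmetric map $W:[0,1]^2\to\mathcal P(\mathcal K)$. In a *block model*, $\theta_{ij}=Q_{z_iz_j}$ for some $z\in[k]^n$ and some symmetric array $Q$ of distributions. We write $\Theta_k$ for this class. The *stochastic shape models* $\Theta_{s,k}$ of [9, 17] are those in which $Q$ has at most $s$ distinct entries.

### 2.1 Estimation Objectives: One Summary vs. All Summaries

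A *summary* is a measurable function $f:\mathcal K\to[-1,1]$. We write $\theta f=(\int f\,d\theta_e)_{e\in\mathcal E}\in\mathbb R^{\mathcal E}$.

**Definition 2.1 (Plug-in risk).** For an estimator $\hat\theta=(\hat\theta_e)$ of the edge distributions, let
$$
\mathcal R(\hat\theta)=\sup_f\ \frac1{n^2}\,\mathbb E\|\hat\theta f-\theta f\|^2 ,
$$
where the supremum is over summaries and the norm is Euclidean. In a graphon model the expectation includes $\xi$. The minimax plug-in risk over a class is denoted by $\mathcal R^*$.

The supremum is outside the expectation, so the summary is not chosen in response to the noise. Our lower bounds allow $\hat\theta_e$ to be any finite signed measure. For finite $\mathcal K$, averaging over random signs $f$ shows that $\mathcal R$ dominates the mean squared error $n^{-2}\mathbb E\|\hat\theta-\theta\|_F^2$ used in [9].

The *binary rates* for block models and for $\alpha$-Hölder graphons are [12]
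$$
\rho_{n,k}=\frac{k^2}{n^2}+\frac{\log k}{n},\qquad \rho_n=n^{-2\alpha/(\alpha+1)}+\frac{\log n}{n}.
$$

**Remark 1.** In every class below, the binary rate is attainable in two easier problems.

- If $f$ is given in advance, replace $A_e$ by a Bernoulli variable with mean $\{1+f(A_e)\}/2$. This produces a binary block model or a binary Hölder graphon.
- If the latent variables or blocks are given, take the empirical distribution in each pair of blocks. Its plug-in risk is $O(k^2/n^2)$, plus $O(k^{-2\alpha})$ in the Hölder case, whatever $\mathcal K$ is.

## 3 Plug-in Inference of Finitely Decorated Graphons

**Assumption 1.** The decoration space is $\mathcal K=\{1,\dots,L\}$ with $L\ge2$.

### 3.1 Construction of the Estimator

A labelling $z\in[k]^n$ divides $\mathcal E$ into at most $k^2$ *cells*, according to the unordered pair $\{z_i,z_j\}$. Let $V_z\subset\mathbb R^{\mathcal E}$ be the space of arrays that are constant on cells, and let $\Pi_z$ be the orthogonal projection onto it. Our estimator $\hat\theta_e$ is the empirical distribution of the decorations in the cell of $e$, for a selected labelling $\hat z$. Thus $\hat\theta f=\Pi_{\hat z}f(A)$. It differs from the estimator of [9] in how $\hat z$ is chosen.

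Fix $K=1024$, $\gamma=1/(100K^2)$ and a level $R\ge K$. For use in Section 4 we allow an extra label $0$. Given $u\in[-1,1]^{\mathcal E}$ with $\|u\|^2=R$, put $a_e=u_e/K$ and
$$
\hat\mu_l=\sum_{e:A_e=l}u_e,\qquad P_l=\prod_{e:A_e=l}(1-a_e^2),\qquad \Phi_l=\prod_{e:A_e=l}(1-a_e^2+\mathrm i a_e).
$$
Let $\|x\|_{(r)}$ be the sum of the $r$ largest $|x_l|$, or of all of them if there are fewer than $r$. Define
$$
T_1=\|\hat\mu\|_{(\lfloor R/256\rfloor)},\qquad T_2=\sum_{l=1}^L(P_l-\operatorname{Re}\Phi_l),\qquad \tau=\frac{\gamma R^2}{\max(L,R)}.
$$
We *reject* $u$ if $T_1>R/4$ or $T_2>\tau/2$.

The first statistic detects an association between $u$ and a few labels. The second detects an association spread over many rare labels. A label seen once contributes $0$ to $T_2$, and a label seen exactly on $e$ and $e'$ contributes $a_ea_{e'}$.

For $z,z'\in[k]^n$, let $\mathcal N_{z,z'}$ be a maximal subset, with pairwise distances greater than $\sqrt R$, of
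$$
\mathcal U_{z,z'}=\bigl\{u=(I-\Pi_z)\sigma:\ \sigma\in V_{z'},\ \|\sigma\|_\infty\le\tfrac12,\ \|u\|^2=R\bigr\}.
$$
Call $z$ *admissible* if no element of $\bigcup_{z'}\mathcal N_{z,z'}$ is rejected. Let $\hat z$ be the first admissible labelling in a fixed order, or an arbitrary labelling if none is admissible. The choices of $k$ and $R$ are given in the proofs.

### 3.2 Properties of the Estimator

**Theorem 3.1.** *Under Assumption 1, let $5\le k\le n$ and $s\ge3$. Then, with absolute constants,*
$$
\mathcal R^*(\Theta_{s,k})\asymp\min\Bigl\{1,\ \rho_{n,k}+\rho_{n,k}^{1/3}\Bigl(\frac L{n^2}\Bigr)^{2/3}\Bigr\}.
$$
*The estimator of Section 3.1 attains the upper bound over all of $\Theta_k$, for every $2\le k\le n$.*

The labels therefore cost nothing while $L=O(k^2+n\log k)$. For fixed $k\ge5$ the rate is $1/n$ up to $L\asymp n$. It is $L^{2/3}n^{-5/3}$ from there up to $L\asymp n^{5/2}$, where consistency is lost. In particular, all summaries can be estimated consistently from one fit even when almost all labels are never observed.

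A multiplex network with $T$ binary layers has $L=2^T$. One fit is then optimal for every Boolean function of the layers, uniformly over the model, exactly when $T\le\log_2(k^2+n\log k)+O(1)$.

We turn to the smooth class of [9].

**Assumption 2.** For some $\alpha\in(0,1]$ and $M>0$,
$$\|W(x,y)-W(x',y')\|_1\le M(|x-x'|+|y-y'|)^\alpha .$$

**Theorem 3.2.** *Let $t=1+L/(n^2\rho_n)$. Over the graphons satisfying Assumptions 1 and 2, for $n\ge n_0$,*
$$
c\min\bigl\{1,\rho_n\,t^{\alpha/(2\alpha+1)}\bigr\}\le\mathcal R^*\le C\rho_n\,t^{2/3},
$$
*where $c,C,n_0$ depend only on $\alpha$ and $M$. Hence $\mathcal R^*\asymp\rho_n$ if and only if $L=O(n^{2/(\alpha+1)}+n\log n)$.*

In the range $L<n$ considered in [9], the binary rate thus holds for the stronger plug-in risk, with no factor $L$. For Lipschitz graphons this range can be extended to $L=O(n\log n)$ and no further.

These results require a different choice of labelling from least squares.

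**Proposition 3.3.** *Let $\hat\theta^{\rm LS}$ minimize $\sum_e\|X_e-\theta_e\|_2^2$ over $\Theta_2$, where $X_e$ is the one-hot encoding of $A_e$. There are absolute constants $c,n_0>0$ such that, for $L\ge3$ and $n\ge n_0$,*
$$
\sup_{\theta\in\Theta_2}\mathcal R(\hat\theta^{\rm LS})\ge c\min\{1,L/n\}.
$$

At $L=n$, least squares has worst-case risk of constant order, whereas Theorem 3.1 gives $O(1/n)$. Least squares fits the noise in a frequent label and misses a signal spread over many rare ones.

## 4 Plug-in Inference of Compactly Decorated Graphs

### 4.1 Constructing the Estimator

For $\mathcal K=[0,1]$ we follow [9] in allowing an atom at zero, which represents an absent edge. We give zero the label $0$ and divide $(0,1]$ into $L$ equal bins. The labelling $\hat z$ is computed from the binned data as in Section 3.1. The estimate is the empirical distribution of the original weights in each cell.

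**Assumption 3.** Each $W(x,y)$ is the sum of an atom at $0$, possibly of zero mass, and a measure with density $g_{x,y}$. For some $\alpha,\eta\in(0,1]$ and $M,B>0$,
$$
\|g_{x,y}-g_{x',y'}\|_{L^2}\le M(|x-x'|+|y-y'|)^\alpha,\qquad |g_{x,y}(t)-g_{x,y}(t')|\le B|t-t'|^\eta .
$$

The first condition is stronger than the Wasserstein–Hölder condition in [9]. It ensures that every summary of $W$ is $\alpha$-Hölder, so that Remark 1 applies.

### 4.2 Properties of the Estimator

**Theorem 4.1.** *Over the graphons satisfying Assumption 3, for $n\ge n_0$,*
$$
\mathcal R^*\asymp\psi_n:=\max\Bigl\{n^{-\frac{2\alpha}{\alpha+1}},\ \frac{\log n}n,\ n^{-\frac{8\alpha\eta}{4\alpha\eta+\alpha+2\eta}},\ \Bigl(\frac{\log n}{n^3}\Bigr)^{\frac{2\eta}{4\eta+1}}\Bigr\}.
$$
*The constants and $n_0$ depend only on $\alpha,\eta,M,B$. If the second condition of Assumption 3 is dropped, then $\mathcal R^*$ is bounded away from zero, even for densities with values in $[1/2,3/2]$.*

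Comparing exponents gives three regimes.

| Smoothness in the weight | Minimax plug-in rate |
|---|---|
| $\eta\ge\alpha/2$ | the binary rate $\rho_n$ |
| $\alpha/(6-4\alpha)<\eta<\alpha/2$ | $n^{-8\alpha\eta/(4\alpha\eta+\alpha+2\eta)}$ |
| $\eta\le\alpha/(6-4\alpha)$ and $\eta<\alpha/2$ | $(\log n/n^3)^{2\eta/(4\eta+1)}$ |

Dufour and Olhede ask whether the gap between their finite and continuous rates is fundamental. Their question concerns the density itself. For plug-in risk under Assumption 3, there is no gap when $\eta\ge\alpha/2$, and an unavoidable polynomial gap otherwise. The result also contrasts with binary graphons, where hiding the latent variables does not change the rate for $\alpha<1$ [12].

Smoothness can instead be placed on the summary. This covers networks with $d$ weighted layers and arbitrary edge distributions.

**Theorem 4.2.** *Let $\mathcal K=[0,1]^d$ and $5\le k\le n$. Restrict Definition 2.1 to summaries that are $1$-Lipschitz for the supremum norm. Then, with constants depending only on $d$,*
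$$
\mathcal R^*(\Theta_k)\asymp\rho_{n,k}+\bigl(\rho_{n,k}/n^4\bigr)^{1/d}.
$$

For fixed $k$ the rate is $n^{-1}+n^{-5/d}$. Up to five weighted layers can be fitted jointly at the binary rate, but six cannot.

## 5 Discussion

Estimating a decorated graphon can be harder than estimating any one of its bounded summaries. The additional difficulty lies in clustering the nodes without knowing which summary carries the structure.

Several questions remain. Theorem 3.2 identifies the threshold in $L$, but not the exact rate beyond it. The lower bound of Theorem 3.1 is proved only for $k\ge5$. Our estimator takes exponential time and is tuned with the parameters of the class, so efficient and adaptive versions are open. Finally, we have treated estimation of the edge distributions in dense models. We have not treated sparse models or estimation of $W$ up to relabelling.

## A Proofs of the Main Theorems: Finitely Decorated Case

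The upper bounds follow from Proposition B.1. All minimax lower bounds use the prior of Appendix A.2.

### A.1 Notation and Standard Inequalities

Write $H_k=k^2+n\log k=n^2\rho_{n,k}$. A *sign* is a uniform element of $\{-1,1\}$. We use three standard inequalities.

- *McDiarmid.* If changing the $e$th of several independent inputs changes $F$ by at most $c_e$, then $\mathbb P(F-\mathbb EF>x)\le\exp(-2x^2/\sum c_e^2)$.
- *Freedman* [11]. Suppose a martingale has increments bounded by $2$ in absolute value. The probability that at some time it has moved by at least $x$, with accumulated conditional variance at most $v$, is at most $2\exp\{-x^2/(2v+4x/3)\}$.
- *Gaussian integration.* If $\zeta\in\mathbb R^p$ satisfies $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb Ee^{\|\zeta\|^2/4}\le2^{p/2}$.

### A.2 A Least Favourable Prior

Let $I,J$ be disjoint nonempty sets of nodes, and put $R=|I||J|$. Partition $I\times J$ into *tiles* of at most $R/H$ pairs each, where $H>0$. Set
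$$
\sigma_{ij}=x_iy_j\,\omega_{c(i,j)},\qquad(i,j)\in I\times J,
$$
where $c(i,j)$ is the tile containing $(i,j)$. All these variables are independent. The $\omega_c$ are signs. The $x_i,y_j$ are symmetric, lie in $[-1,1]$ and have second moments at least $1/2$.

The labels are $(l,\pm)$ for $l\in[m]$. Fix $0<\epsilon\le1/2$ and $h\in\{0,R/m\}$ with $h\le1/2$. Independently of $\sigma$, draw independent pairs $(\lambda_l,f_l)$ as follows:

- with probability $1-h$, $\lambda_l=1/m$ and $f_l$ is a sign;
- with probability $h$, $\lambda_l=1/R$ and $f_l=0$.

With $\Lambda=\sum_l\lambda_l$ and $\kappa=(1-e^{-\Lambda})/\Lambda$, define
$$
\theta_e(l,\pm)=\frac{\kappa\lambda_l(1\pm\epsilon\sigma_ef_l)}2+\frac{e^{-\Lambda}}{2m},\qquad e\in I\times J. \tag{1}
$$
All other pairs have the uniform distribution on the $2m$ labels. When $h=0$ we have $\kappa=1-e^{-1}$, and (1) equals $(1\pm\kappa\epsilon\sigma_ef_l)/(2m)$.

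Identify $v\in[-1,1]^m$ with the summary $(l,\pm)\mapsto\pm v_l$. On $I\times J$ we have $\theta v=Sv$, where $S=(\kappa\epsilon/m)\,\sigma f^\top$. An estimator $\hat\theta$ gives the matrix $\hat S_{el}=\hat\theta_e(l,+)-\hat\theta_e(l,-)$. Let
$$
\mathcal B(\hat S)=\mathbb E\|(\hat S-S)f\|^2+\mathbb E\|\hat S-S\|_F^2 ,
$$
where the expectations include the prior. The first term is the error for the summary $f$. The second is the average error for an independent vector of signs. Hence $\mathcal B(\hat S)$ is at most $2n^2$ times the largest plug-in risk on the support of the prior.

**Lemma A.1.** *There are absolute constants $c_0,c,m_0>0$ such that every estimator has $\mathcal B(\hat S)\ge c\,\epsilon^2R$ in each of the following cases:*

*(i) $h=0$ and $\epsilon^2R\le c_0(H+\sqrt{mH})$;*

*(ii) $h=R/m\le1/2$, $m\ge m_0$ and $\epsilon^4R^3\le c_0m^2H$.*

*Proof.* **Step 1: the case $h=0$ and $\epsilon^2R\le H/2$.** Reveal all parameters except one $\omega_c$. The two remaining laws $P_\pm$ of the data have Hellinger affinity
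$$
\prod_{e\in c}(1-\kappa^2\epsilon^2\sigma_e^2)^{1/2}\ge1-\epsilon^2R/H\ge1/2 .
$$
The least mean squared error for $\omega_c$ is $\int2P_+P_-/(P_++P_-)$. By Cauchy–Schwarz this is at least the squared affinity, hence at least $1/4$. Since $Sf=\kappa\epsilon\sigma$ and $\mathbb E\|\sigma\|^2\ge R/4$, we get $\mathcal B\ge\kappa^2\epsilon^2R/16$.

Take $c_0$ small in terms of $m_0$. In the rest of case (i) we then have $m\ge m_0$ and $\epsilon^2R\le2c_0\sqrt{mH}$.

**Step 2: overlaps.** Let $\sigma'$ be an independent copy of $\sigma$, and put $\chi=\langle\sigma,\sigma'\rangle/R$. Conditionally on everything except $\omega$, the variable $\chi$ is a linear combination of independent signs. Its squared coefficients sum to at most $\sum_c(|c|/R)^2\le1/H$. Thus $\mathbb Ee^{H\chi^2/4}\le\sqrt2$.

Now condition instead on everything except the signs of the $x_i$ and $y_j$. Then $\chi$ is a bilinear form in two independent sign vectors, with squared coefficients summing to at most $1/R$. Two applications of Khintchine's fourth moment inequality give $\mathbb E\chi^4\le9/R^2$. By Cauchy–Schwarz,
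$$
\mathbb E\bigl[\chi^2e^{H\chi^2/8}\bigr]\le4/R. \tag{2}
$$

**Step 3: a more informative experiment.** Given the parameters, let $Y$ consist of independent Poisson numbers of points at $(e,l,\pm)$, $e\in I\times J$, with means $\lambda_l(1\pm\epsilon\sigma_ef_l)/2$. On each edge choose one point uniformly, or choose a uniform label if there is no point. This produces independent observations with laws (1). By Jensen's inequality we may therefore assume that $\hat S$ is a function of $Y$.

Given $\sigma$, the data for different $l$ are independent and identically distributed. Put $\nu=R/m$. The number $j$ of points with index $l$ has law
$$\pi_j=(1-h)\mathrm{Poi}_\nu(j)+h\,\mathrm{Poi}_1(j).$$
Let $w_j=(1-h)\mathrm{Poi}_\nu(j)/\pi_j$, and let $\mathbb P_0$ be the law of $Y$ when $\epsilon=0$. Under $\mathbb P_0$, given $j$, the points $(e_i,\varsigma_i)$ are independent and uniform on $(I\times J)\times\{\pm1\}$.

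For $\varphi=\pm1$ write $F_\varphi=\prod_{i\le j}(1+\epsilon\varphi\varsigma_i\sigma_{e_i})$. For one index $l$, the likelihood ratio given $\sigma$, and its product with the conditional mean of $f_l$, are
$$
\ell_\sigma=1-w_j+w_j\frac{F_1+F_{-1}}2,\qquad \dot\ell_\sigma=w_j\frac{F_1-F_{-1}}2 .
$$
Put $t=\epsilon^2\chi$ and $q_j=\pi_jw_j^2$. Averaging over the points gives
$$
a:=\mathbb E_0\ell_\sigma\ell_{\sigma'}=1+\sum_jq_j\Bigl\{\frac{(1+t)^j+(1-t)^j}2-1\Bigr\},\qquad
\dot a:=\mathbb E_0\dot\ell_\sigma\dot\ell_{\sigma'}=\sum_jq_j\frac{(1+t)^j-(1-t)^j}2 .
$$
The terms in braces are nonnegative, and $q_j\le\mathrm{Poi}_\nu(j)$. Hence
$$
1\le a\le\cosh(\nu t)\le e^{\nu^2t^2/2},\qquad|\dot a|\le\sinh(\nu|t|)\le\nu|t|e^{\nu^2t^2/2}.
$$
In case (ii), $h=\nu\le1/2$, and also $q_j\le\mathrm{Poi}_\nu(j)^2/\{h\,\mathrm{Poi}_1(j)\}\le(e/\nu)\nu^{2j}/j!$. Therefore
$$
a\le1+(e/\nu)e^{\nu^2}\{\cosh(\nu^2t)-1\}\le1+4\nu^3t^2,\qquad|\dot a|\le2\nu|t| .
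$$
In case (i), $m\nu^2t^2/2\le2c_0^2H\chi^2$. In case (ii), $4m\nu^3t^2\le4c_0H\chi^2$. So in both cases, for small $c_0$,
$$
m|\dot a|a^{m-1}\le2\epsilon^2R|\chi|e^{H\chi^2/8}. \tag{3}
$$

Let $G=\mathbb E[\sigma f^\top\mid Y]$, and let $\mathcal L$ be the likelihood ratio of the marginal law of $Y$ to $\mathbb P_0$. Column $l$ of $\mathcal LG$ is $\mathbb E_\sigma[\sigma\,\dot\ell_\sigma^{(l)}\prod_{l'\ne l}\ell_\sigma^{(l')}]$. By (2) and (3),
$$
(\mathbb E\|G\|_F)^2\le\mathbb E_0\|\mathcal LG\|_F^2=\mathbb E\bigl[R\chi\,m\,\dot a\,a^{m-1}\bigr]\le8\epsilon^2R. \tag{4}
$$

**Step 4: linearity in the summary.** We have $\kappa\ge1/(1+\Lambda)$ and $\mathbb E[\Lambda\mid f_l\ne0]\le2$. Jensen's inequality gives $\mathbb E[\kappa f_l^2]\ge1/6$. Consequently
$$
0\le\langle Sf,\sigma\rangle\le\epsilon R,\qquad\mathbb E\langle Sf,\sigma\rangle\ge\epsilon R/24,\qquad\|S\|_F^2\le\epsilon^2R/m .
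$$
Suppose that $\mathcal B(\hat S)\le c\epsilon^2R$. Then $\mathbb E\|\hat S\|_F^2\le2(c+1/m_0)R$. For small $c$ and large $m_0$, the event $\Omega=\{\|\hat S\|_F\le\sqrt R/300\}$ has probability at least $0.99$. It depends only on $Y$, so (4) yields
$$
\mathbb E\,1_\Omega\langle\hat Sf,\sigma\rangle=\mathbb E\,1_\Omega\langle\hat S,G\rangle\le\epsilon R/100 .
$$
On the other hand, $\mathbb E\,1_\Omega\langle Sf,\sigma\rangle\ge(1/24-1/100)\epsilon R$. These two expectations differ by at most $\sqrt{R\,\mathcal B(\hat S)}\le\sqrt c\,\epsilon R$. This is a contradiction for $c\le10^{-4}$. ∎

### A.3 Proof of Theorem 3.1

The upper bound is Proposition B.1 with $\beta=0$, together with the trivial bound $\mathcal R\le4$.

For the lower bound, put $m=\lfloor L/2\rfloor$ and $R_0=\min\{n^2,H_k+L^{2/3}H_k^{1/3}\}$. Note that $R_0\ge\max\{k^2,n\log k\}$. Take the $x_i,y_j$ to be signs. The array (1), extended by the uniform distribution, then takes at most three values. We choose the tiles so that $R\asymp R_0$, $H\asymp H_k$, and there are at most $k$ blocks.

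*Suppose $k^2\ge n\log k$.* Take $|I|=|J|=\lceil\sqrt{R_0}/3\rceil\le n/2$. Divide each of $I,J$ as evenly as possible into $k_0=\lfloor(k-1)/4\rfloor\le|I|$ groups. The tiles are the products of groups, and we may take $H=k_0^2/4$. A node in $I\cup J$ is classified by its side, group and sign. All remaining nodes form one block. There are at most $4k_0+1\le k$ blocks.

*Suppose $k^2<n\log k$.* Take $|I|=\lfloor n/2\rfloor$ and $|J|=\lceil R_0/(3n)\rceil\le n/2$. Let $r$ be the largest integer with $r\le|J|$ and $2^r+2r+1\le k$. Then $r\ge1$ and $r\asymp\log k$. Divide $J$ as evenly as possible into $r$ groups. A tile is the product of one node of $I$ and one group, and we may take $H=|I|r/2$. A node $i\in I$ is classified by $(x_i\omega_{i,b})_{b\le r}$, and a node of $J$ by its group and sign. There are at most $2^r+2r+1\le k$ blocks.

If $m\ge\max(2R,m_0)$, then $L\gtrsim R\gtrsim H_k$. Hence $R\lesssim L^{2/3}H_k^{1/3}$, that is, $R^3\lesssim m^2H$. Lemma A.1(ii) applies with $\epsilon$ a small absolute constant.

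Otherwise $L\lesssim R\lesssim H_k+L^{2/3}H_k^{1/3}$. This forces $L\lesssim H_k$ and so $R\lesssim H$. Lemma A.1(i) applies with such an $\epsilon$. In both cases $\mathcal R^*\gtrsim R_0/n^2$. ∎

### A.4 Proof of Theorem 3.2

We first realize the prior by smooth graphons with uniform latent variables. Put
$$H(\delta)=\delta^{-2/\alpha}+n\log(1/\delta).$$

**Lemma A.2.** *Suppose $n^{-\alpha/(\alpha+1)}\le\delta\le1/2$ and $n^2\delta^2\le C_1\{H(\delta)+\sqrt{mH(\delta)}\}$. Let $\epsilon_0>0$ be sufficiently small in terms of $\alpha$ and $C_1$, and let $n\ge n_0(\alpha)$. There is a prior on graphons*
$$
W(x,y)(l,\pm)=\frac{1\pm\epsilon_0\delta\,\sigma(x,y)f_l}{2m},\qquad f\in\{\pm1\}^m,\quad|\sigma|\le1,
$$
*with $\delta\sigma$ being $\alpha$-Hölder with constant $4\pi$, under which every estimator has $\mathcal B(\hat S)\gtrsim\epsilon_0^2\delta^2n^2$. Here $S$ and $\hat S$ have one row for each $e\in\mathcal E$.*

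*Proof.* Choose $k=2^r$ with $\delta^{-1/\alpha}/2<k\le\delta^{-1/\alpha}$, so that $r\ge1$. Divide $[0,1/2)$ into $k$ equal intervals, indexed by $a(x)$. Divide $[1/2,1]$ into $k'\le k$ equal intervals, indexed by $b(y)$. Let $\phi$ run through one full period of the sine function on each interval. For a matrix $Q$ with entries $\pm1$, set
$$\sigma(x,y)=\phi(x)\phi(y)Q_{a(x)b(y)},\qquad x<1/2\le y.$$
Extend $\sigma$ symmetrically, and by zero on the remaining two squares. It is continuous and $4\pi k$-Lipschitz. Since $\delta k^\alpha\le1$, the Hölder bound follows.

Let $f$ consist of independent signs. Put $I=\{i:\xi_i<1/2\}$ and let $J$ be its complement. Put $x_i=\phi(\xi_i)$ and $y_j=\phi(\xi_j)$.

If $\delta^{-2/\alpha}\ge n\log(1/\delta)$, take $k'=k$ and let the entries of $Q$ be independent signs. Condition on the interval containing each node. The tiles are the products of the resulting groups.

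Otherwise take $k'=r$ and let the rows of $Q$ list $\{\pm1\}^r$. Condition on $I$, $J$ and the interval containing each node of $J$. The variables $\omega_{i,b}=Q_{a(\xi_i),b}$ are independent signs, and are independent of the $x_i,y_j$. The tiles are the products of a node of $I$ and a group of $J$.

In both cases the conditional model is that of Appendix A.2 with $h=0$ and $\kappa\epsilon=\epsilon_0\delta$. Since $k\le n^{1/(\alpha+1)}$, Chernoff's bound shows that for large $n$ the following hold with probability at least $1/2$: $|I|,|J|\ge n/3$, and each of the intervals used in the conditioning has at most twice its expected number of nodes. On this event $R\asymp n^2$, and we may take $H\asymp H(\delta)$. Apply Lemma A.1(i) conditionally and average. ∎

*Upper bound.* Take $k=\lceil n^{1/(\alpha+1)}\rceil$ and condition on $\xi$. Replace each $\xi_i$ by the centre of its interval of length $1/k$. This gives $\bar\theta\in\Theta_k$ with
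$$\sum_e\|\theta_e-\bar\theta_e\|_1^2\le n^2M^2(2/k)^{2\alpha}.$$
Apply Proposition B.1 with $\beta^2$ equal to the right side. Then $\bar H\asymp n^2\rho_n$, which gives the claim.

*Lower bound.* For large $n$ we have $\rho_n\le1/4$. Put
$$m=\lfloor L/2\rfloor,\qquad\delta^2=\min\{1/4,\rho_nt^{\alpha/(2\alpha+1)}\},\qquad t'=\delta^2/\rho_n\ge1.$$
The function $\delta^{2/\alpha}H(\delta)$ increases on $(0,1/2]$, and $H(\sqrt{\rho_n})\gtrsim n^2\rho_n$. Hence $H(\delta)\gtrsim(t')^{-1/\alpha}n^2\rho_n$.

If $t\le2$, this gives $n^2\delta^2\lesssim H(\delta)$. If $t>2$, then $m\gtrsim tn^2\rho_n$. Since $t\ge(t')^{2+1/\alpha}$, we obtain $mH(\delta)\gtrsim(t'n^2\rho_n)^2=(n^2\delta^2)^2$. So Lemma A.2 applies. Its graphons satisfy Assumption 2 when $4\pi\epsilon_0\le M$, and therefore $\mathcal R^*\gtrsim\delta^2$. ∎

### A.5 Proof of Proposition 3.3

Let $m=\lfloor(L-1)/2\rfloor$ and $\epsilon^2=\min\{1,m/(100n)\}$. Fix $z^*\in\{\pm1\}^n$ with class sizes differing by at most one. Use one label $\circ$ and $2m$ labels $(l,\pm)$, with
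$$
\theta_{ij}(\circ)=\tfrac12,\qquad\theta_{ij}(l,\pm)=\frac{1\pm\epsilon z_i^*z_j^*}{4m}.
$$
Let $\theta^0$ be the constant array obtained when $\epsilon=0$. Then $\|\theta-\theta^0\|_F^2=N\epsilon^2/(8m)\le n/1600$.

Least squares selects a maximizer $\hat z\in\{\pm1\}^n$ of $\|\Pi_z(X-\theta^0)\|_F$. With $G(z)=\|\Pi_z(X-\theta)\|_F$, it follows that
$$
G(\hat z)\ge\max_zG(z)-\sqrt n/20 .
$$

The variables $\zeta_e=2\cdot1\{A_e=\circ\}-1$ are independent signs. Choose $z_j$ successively to have the sign of $\sum_{i<j}\zeta_{ij}z_i$. Then $\sum_{i<j}\zeta_{ij}z_iz_j$ is a sum of independent absolute values of simple random walks. Its mean is at least $\sum_j\sqrt{(j-1)/3}$ and its variance is at most $N$. It therefore exceeds $0.36n^{3/2}$ with probability tending to one.

The array $(z_iz_j)$ lies in $V_z$. On the last event we thus have $G(z)\ge0.18n^{3/2}/\sqrt N>\sqrt n/4$, and so $G(\hat z)>\sqrt n/5$.

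For a fixed $z$ and each of its at most three nonempty cells $c$, the variable $|c|^{-1/2}\|\sum_{e\in c}(X_e-\theta_e)\|$ has mean at most $1$. By McDiarmid's inequality it exceeds $1+x$ with probability at most $e^{-x^2}$. Hence $\mathbb P\{G(z)>\sqrt n/5\}\le3e^{-n/100}$ for large $n$.

Choose an absolute $\delta_0\in(0,1/4)$ such that, for large $n$, at most $e^{n/200}$ labellings are within Hamming distance $\delta_0n$ of $\pm z^*$. With probability tending to one, $\hat z$ is not among them. Some class of $\hat z$ then contains at least $\delta_0n/2$ nodes of each true class. Its diagonal cell contains $\gtrsim n^2$ pairs with each value of $z_i^*z_j^*$.

For the summary $f(\circ)=0$, $f(l,\pm)=\pm1$, we have $(\theta f)_{ij}=\epsilon z_i^*z_j^*/2$. The estimate $\hat\theta^{\rm LS}f$ is constant on that cell, so its squared error is $\gtrsim\epsilon^2n^2$. ∎

## B Oracle Inequalities

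**Proposition B.1.** *Under Assumption 1, let $2\le k\le n$. Suppose that $\sum_e\|\theta_e-\bar\theta_e\|_1^2\le\beta^2$ for some $\bar\theta\in\Theta_k$. Put $\bar H=H_k+\beta^2$ and $R=C_0(\bar H+L^{2/3}\bar H^{1/3})$, where $C_0$ is a sufficiently large absolute constant. Then the estimator of Section 3.1 satisfies $\mathcal R(\hat\theta)\lesssim R/n^2$.*

The proof uses two lemmas. The first reduces selection to testing.

**Lemma B.2.** *Let $\theta^*\in\Theta_k$ have labelling $z^*$, and put $\mu^*(u)=\sum_eu_e\theta_e^*$. There are at most $e^{2H_k}$ tested vectors $u$. Suppose that none with $\mu^*(u)=0$ is rejected, and that all with $\|\mu^*(u)\|_1\ge R$ are rejected. Then $z^*$ is admissible, and every admissible $z$ satisfies*
$$
\sup_f\|(I-\Pi_z)\theta^*f\|^2\le4R .
$$

*Proof.* Each $\mathcal U_{z,z'}$ lies on a sphere of radius $\sqrt R$ in a space of dimension at most $k^2$. By comparing volumes, $|\mathcal N_{z,z'}|\le3^{k^2}$. There are therefore at most $k^{2n}3^{k^2}\le e^{2H_k}$ tests.

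Every $u\in\mathcal U_{z^*,z'}$ is orthogonal to $V_{z^*}$, so $\mu^*(u)=0$. Thus $z^*$ is admissible.

Suppose $z$ violates the bound. Rescaling a summary gives $g$ with $\|g\|_\infty\le1/2$ and $w=(I-\Pi_z)\theta^*g\in\mathcal U_{z,z^*}$. Choose $u\in\mathcal N_{z,z^*}$ with $\|u-w\|\le\sqrt R$. Since $u\perp V_z$,
$$
\langle\mu^*(u),g\rangle=\langle u,\theta^*g\rangle=\langle u,w\rangle=R-\tfrac12\|u-w\|^2\ge R/2 .
$$
Hence $\|\mu^*(u)\|_1\ge R$, and $z$ is not admissible. ∎

**Lemma B.3.** *Let $A_e\sim\theta_e$ be independent on $\{0,\dots,L\}$, with $\theta_e(l)\le b$ for $l\ge1$. Let $\bar\theta$ be any array of distributions with $\sum_e\|\theta_e-\bar\theta_e\|_1^2\le\beta^2$. For $u$ as in Section 3.1, put*
$$\mu=\sum_eu_e\bar\theta_e,\qquad D=\sum_{l\ge1}\max_e\bar\theta_e(l),$$
*and assume that $4D+\beta\sqrt R\le\tau/8$. For an absolute $c>0$, let*
$$
p=3\exp\Bigl\{-\frac{c\,\tau^2}{\tau+R\min(1,bR)}\Bigr\}.
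$$
*(a) If $\|\mu\|_1\le R/8$ and $\sum_{l\ge1}\mu_l^2\le\tau$, then $u$ is rejected with probability at most $p$.*

*(b) If $\|\mu\|_1\ge3R/4$, then $u$ is rejected with probability at least $1-p$.*

*Proof.* **Step 1: the first statistic.** Let $r=\lfloor R/256\rfloor$, so that $r\ge R/512$. We have
$$\mathbb E\|\hat\mu-\mathbb E\hat\mu\|_{(r)}\le\sqrt{rR}\le R/16,\qquad\|\mathbb E\hat\mu-\mu\|_1\le\beta\sqrt R\le R/32.$$
Changing $A_e$ changes $\hat\mu$ by at most $2|u_e|$ in $\ell_1$. By McDiarmid's inequality, $\|\hat\mu-\mu\|_{(r)}\le R/8$ except with probability $e^{-R/2048}$.

On this event $T_1\le R/4$ in case (a), and $T_1>R/4$ whenever $\|\mu\|_{(r)}>3R/8$. Since $\tau\le R$, we may assume in case (b) that $\|\mu\|_{(r)}\le3R/8$.

**Step 2: the effect of one edge.** Both $P_l$ and $\Phi_l$ have modulus at most $1$. Write
$$g_l=P_l-\operatorname{Re}\Phi_l,\qquad Z_l=(1-P_l)+(1-\operatorname{Re}\Phi_l).$$
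Then $|g_l|\le\min(2,Z_l)$ and $(\operatorname{Im}\Phi_l)^2\le2Z_l$. Moreover,
$$
\sum_{l\ge1}Z_l=T_2+2\sum_{l\ge1}(1-P_l)\le T_2+2\sum_ea_e^2\le T_2+R .
$$
Let a superscript $(e)$ denote a quantity computed without edge $e$. Then $T_2=T_2^{(e)}+d_e(A_e)$, where $d_e(0)=0$ and, for $l\ge1$,
$$d_e(l)=a_e\operatorname{Im}\Phi_l^{(e)}-a_e^2g_l^{(e)}.$$
The preceding bounds give
$$
|d_e(l)|\le|u_e|,\qquad\sum_ld_e(l)^2\le u_e^2\,(T_2^{(e)}+R). \tag{5}
$$

**Step 3: the mean of $T_2$.** By (5), replacing $\theta_e$ by $\bar\theta_e$ one edge at a time changes $\mathbb ET_2$ by at most $\beta\sqrt R$ in total.

Fix $l\ge1$ and write $p_e=\bar\theta_e(l)$ and $v_l=\sum_ea_e^2p_e$. Under $\bar\theta$, the means of $P_l$ and $\Phi_l$ have the form $\prod_e(1+w_ep_e)$, with $w_e=-a_e^2$ and $w_e=-a_e^2+\mathrm ia_e$ respectively. In both cases,
$$
\max\{|1+w_ep_e|,|e^{w_ep_e}|\}\le e^{-a_e^2p_e/4},\qquad|e^{w_ep_e}-1-w_ep_e|\le a_e^2p_e^2 .
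$$
Telescoping the product, and using $ve^{-v/4}\le4/e$, gives
$$
\Bigl|\prod_e(1+w_ep_e)-e^{\sum_ew_ep_e}\Bigr|\le\sum_ea_e^2p_e^2\,e^{-(v_l-a_e^2p_e)/4}\le2\max_ep_e .
$$
Summing over $l$, we obtain
$$
|\mathbb ET_2-\Gamma|\le4D+\beta\sqrt R\le\tau/8,\qquad\Gamma=\sum_{l\ge1}e^{-v_l}\{1-\cos(\mu_l/K)\}.
$$

In case (a), $\Gamma\le\tau/(2K^2)$, so $\mathbb ET_2\le\tau/4$.

In case (b), discard label $0$, the labels with $v_l>1$, and the labels with $|\mu_l|>K$. There are at most $R/K^2$ labels of the second kind. Since $Kr>3R/8\ge\|\mu\|_{(r)}$, there are fewer than $r$ of the third kind, and hence at most $3R/(8K)$. In total at most $R/512\le r$ labels are discarded. The remaining ones therefore satisfy $\sum|\mu_l|\ge3R/8$. Using $1-\cos x\ge x^2/4$ for $|x|\le1$ and Cauchy–Schwarz,
$$
\Gamma\ge\frac{(3R/8)^2}{4eK^2L}\ge\tau .
$$
Thus $\mathbb ET_2\ge7\tau/8$.

**Step 4: concentration of $T_2$.** Reveal the edges in order, and let $\mathsf M_j$ be the Doob martingale of $T_2$. Suppose $e$ is the $j$th edge. Since $T_2^{(e)}$ does not depend on $A_e$, the $j$th increment is the corresponding increment of the conditional expectation of $d_e(A_e)$. By (5) it is bounded by $2$. By (5), Jensen's inequality and $T_2^{(e)}\le T_2+1$, its conditional variance is at most
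$$
u_e^2\min\{1,\ b(\mathsf M_{j-1}+2R)\}.
$$
Let $x\ge\max(\tau/4,\mathsf M_0/3)$. Up to and including the first time that $|\mathsf M_j-\mathsf M_0|\ge x$, the accumulated variance is at most $R\min\{1,b(4x+2R)\}$. Freedman's inequality gives
$$
\mathbb P(|T_2-\mathbb ET_2|\ge x)\le2\exp\Bigl\{-\frac{x^2}{2R\min\{1,b(4x+2R)\}+4x/3}\Bigr\}.
$$
The right side decreases in $x$. At $x=\tau/4$ it is at most $2p/3$, for a suitable $c$. Use $x=\tau/4$ in case (a) and $x=\mathbb ET_2-\tau/2$ in case (b). Adding the failure probability from Step 1 completes the proof. ∎

*Proof of Proposition B.1.* Apply Lemma B.3 with $b=1$. We have $D\le k^2\le\bar H$, because $\bar\theta$ takes at most $k^2$ values. Also
$$
\tau\ge\tau^2/R=\gamma^2\min\{R,R^3/L^2\}\ge\gamma^2C_0\bar H .
$$
For large $C_0$, this gives $4D+\beta\sqrt R\le\tau/8$ and $p\le3e^{-3H_k}$. By a union bound, the hypothesis of Lemma B.2 holds with $\theta^*=\bar\theta$, except with probability $3e^{-H_k}$. On the good event, every summary satisfies
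$$\|(I-\Pi_{\hat z})\theta f\|\le2\sqrt R+\beta\le3\sqrt R.$$
On its complement, the squared norm is at most $N$, and $Ne^{-H_k}\lesssim1$.

Fix $f$ and put $\zeta=f(A)-\theta f$. Hoeffding's lemma and Gaussian integration give $\mathbb E\exp(\|\Pi_z\zeta\|^2/4)\le2^{k^2/2}$ for every $z$. Hence $\mathbb E\max_z\|\Pi_z\zeta\|^2\le4H_k$. By orthogonality,
$$
\mathbb E\|\hat\theta f-\theta f\|^2\le4H_k+\mathbb E\|(I-\Pi_{\hat z})\theta f\|^2, \tag{6}
$$
and the right side is $O(R)$. ∎

Inequality (6) holds for any decoration space and any data-dependent $\hat z\in[k]^n$.

## C Proofs of the Main Theorems: Compactly Decorated Case

### C.1 Proof of Theorem 4.1

Put $\delta=\sqrt{\psi_n}$, which is at most $1/2$ for large $n$. By the definition of $\psi_n$, it is the smallest positive number satisfying
$$
\max\{\delta^{-2/\alpha},\,n\log n\}\le\min\{n^2\delta^2,\ n^4\delta^{4+1/\eta}\}, \tag{7}
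$$
and equality holds in (7).

*Upper bound.* For a large constant $C_0$ depending on $M$ and $B$, take
$$
k=\lceil\delta^{-1/\alpha}\rceil,\qquad R=C_0n^2\delta^2,\qquad L=\lceil\max\{\delta^{-1/\eta},R\}\rceil .
$$
Then $2\le k\le n$. By (7), $H_k\lesssim n^2\delta^2$ and
$$\tau=\gamma R^2/L\ge\tfrac\gamma2\min\{R,R^2\delta^{1/\eta}\}\gtrsim C_0H_k.$$

Condition on $\xi$, and apply Lemma B.3 to the binned data, with $\bar\theta$ equal to their true law and $\beta=0$. The densities are bounded by $1+B$. So we may take $b=(1+B)/L$, and $D\le1+B$. Since $R\min(1,bR)\le(1+B)\tau/\gamma$, the lemma applies and gives $p\le3e^{-3H_k}$ for large $C_0$.

Let $\theta^*$ be the block model obtained by replacing each $\xi_i$ by the centre of its interval of length $1/k$. Let $g_e^*$ be its densities. Then
$$
\beta_*^2:=\sum_e\|g_e-g_e^*\|_{L^2}^2\le4M^2n^2\delta^2=4M^2R/C_0 .
$$
After binning, $\|\theta_e-\theta_e^*\|_1\le2\|g_e-g_e^*\|_{L^2}$, where the factor $2$ accounts for the atom. Also $L\sum_{l\ge1}\{\theta_e(l)-\theta_e^*(l)\}^2\le\|g_e-g_e^*\|_{L^2}^2$. For every tested $u$ and large $C_0$, Cauchy–Schwarz gives
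$$
\|\mu-\mu^*(u)\|_1\le2\beta_*\sqrt R\le R/8,\qquad\sum_{l\ge1}\{\mu_l-\mu_l^*(u)\}^2\le\beta_*^2R/L\le\tau .
$$
Thus $\mu^*(u)=0$ implies case (a) of Lemma B.3, and $\|\mu^*(u)\|_1\ge R$ implies case (b). The conclusion of Lemma B.2 therefore holds for binned summaries, except with probability $3e^{-H_k}$.

For a general summary $f$, let $\tilde f$ be its Lebesgue average on each bin, with $\tilde f(0)=f(0)$. The Hölder condition on $g_e$ gives $|\int(f-\tilde f)\,d\theta_e|\le BL^{-\eta}\le B\delta$. On the good event,
$$
\|(I-\Pi_{\hat z})\theta f\|\le2\sqrt R+2\beta_*+Bn\delta\lesssim n\delta .
$$
Now (6) gives $\mathcal R(\hat\theta)\lesssim\delta^2$.

*Lower bound.* Take $m=\lceil\delta^{-1/\eta}\rceil$. Equality in (7), together with $\log(1/\delta)\asymp\log n$, gives $n^2\delta^2\lesssim H(\delta)+\sqrt{mH(\delta)}$. So Lemma A.2 applies.

Replace each observed label $(l,\pm)$ by an independent weight drawn from the density $m\{1\pm\sin(2\pi mt)\}$ on $B_l=((l-1)/m,l/m]$. The resulting graphon has densities
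$$
g_{x,y}(t)=1+\epsilon_0\delta\,\sigma(x,y)f_l\sin(2\pi mt),\qquad t\in B_l .
$$
These are continuous in $t$. As $\delta m^\eta\le2$, they are $\eta$-Hölder in $t$ with constant $4\pi\epsilon_0$. They also satisfy the first condition of Assumption 3 with constant $4\pi\epsilon_0$. For small $\epsilon_0$ the graphon belongs to the class.

For $v\in[-1,1]^m$, let $F_v(t)=v_l\sin(2\pi mt)$ on $B_l$. This is a summary, and $\theta F_v=Sv/2$. Given an estimator from the weights, set
$$\hat S_{el}=2\int_{B_l}\sin(2\pi mt)\,d\hat\theta_e(t).$$
Then $(\hat S-S)v=2(\hat\theta F_v-\theta F_v)$. So $\mathcal B(\hat S)$ is at most $8n^2$ times the largest plug-in risk, and Lemma A.2 gives $\mathcal R^*\gtrsim\delta^2$.

For the last assertion of the theorem, use the same construction with $\delta=1/2$ and $m=n^4$. ∎

### C.2 Proof of Theorem 4.2

Write $\rho=\rho_{n,k}$, so that $1/n\le\rho\le2$.

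*Upper bound.* The second term of the rate is $O(\rho)$ for $d\le5$. By regarding a lower-dimensional cube as a face of $[0,1]^4$, we may therefore assume $d\ge4$.

Let $J\ge1$ be the smallest integer with $2^{Jd}\ge n^2\rho^{-1/2}$. For each $1\le j\le J$, label the decorations by their dyadic cubes of side $2^{-j}$, and run the tests at level
$$R_j=C_0(H_k+2^{2jd/3}H_k^{1/3}).$$
Choose $\hat z$ admissible at every level, if possible. By the proof of Proposition B.1, except with probability $3Je^{-H_k}$, the true labelling is admissible at every level and the conclusion of Lemma B.2 holds at every level.

For a $1$-Lipschitz $f$, let $f_j$ equal, on each cube of level $j$, the value of $f$ at its centre. Then $f_0$ is constant, $\|f_j-f_{j-1}\|_\infty\le2^{-j}$ and $\|f-f_J\|_\infty\le2^{-J}$. On the good event,
$$
\|(I-\Pi_{\hat z})\theta f\|\le\sum_{j=1}^J2^{1-j}\sqrt{R_j}+n2^{-J}\lesssim\sqrt{H_k}+2^{-J}\bigl(H_k^{1/6}2^{Jd/3}+n\bigr)\lesssim\sqrt{H_k}+n2^{-J}.
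$$
Since $2^{-2J}\le(\rho/n^4)^{1/d}$, the result follows from (6).

*Lower bound.* For an integer $q\ge2$, let $t_1,\dots,t_L$ be the centres of the $L=q^d$ cubes of side $1/q$. Consider block models supported on these points, and put
$$\phi_l(t)=\{1/(2q)-\|t-t_l\|_\infty\}_+.$$
For every $f\in[-1,1]^L$, the function $\sum_lf_l\phi_l$ is a $1$-Lipschitz summary, and it equals $f_l/(2q)$ at $t_l$. Apply the lower bound of Theorem 3.1 to the estimator with entries $2q\int\phi_l\,d\hat\theta_e$. This gives
$$
\mathcal R^*\gtrsim q^{-2}\min\bigl\{1,\ \rho+\rho^{1/3}(q^d/n^2)^{2/3}\bigr\}.
$$
The choices $q=2$ and $q=\lceil(n^2\rho^{-1/2})^{1/d}\rceil$ yield the two terms of the rate. ∎
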